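\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Exact Error Distribution and Tracking Analysis of the RLS Algorithm for Independent Complex Gaussian Inputs}
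\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the exact cumulative distribution function (CDF) of the weighted least-squares error for a time-invariant system, with independent circular complex colored Gaussian regressors and white Gaussian noise. For any filter length $M$, any $n>M$ samples and any window with distinct positive weights, the CDF is a finite sum of elementary functions. This extends the Reed--Mallett--Brennan law of adaptive beamforming from equal to unequal weights. For the recursive least squares (RLS) algorithm, the sum becomes a single integral of an explicit product. The integral remains valid in steady state, where the tail has a log-normal decay rate. For the same regressors, we evaluate the steady-state error of RLS in tracking a random walk of any speed. When the input is white and $M\geq3$, we prove that a suitably tuned RLS filter tracks strictly better than LMS, NLMS and every other LMS-type filter whose gain is a function of the input norm.
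\end{abstract}

\section{Introduction}
The recursive least squares (RLS) algorithm is the standard alternative to the least mean squares (LMS) and normalized LMS (NLMS) algorithms \cite{sayed}. It normalizes its update by an exponentially weighted sample covariance matrix, and the inverse of this random matrix makes it hard to analyze. When all samples have equal weight, the distribution of the error is the beta law of Reed, Mallett and Brennan (RMB) \cite{rmb}, on which the design of adaptive arrays rests. Their argument uses the rotational symmetry among the samples, which a forgetting factor destroys.

Existing analyses of RLS assume a forgetting factor close to one \cite{ef,eweda,guo}, use other approximations \cite{sayed,zakharov}, or let the dimension tend to infinity \cite{peacock,vakili}. The closest finite-dimensional results are the inverse moments of weighted Gram matrices in \cite{elkhalil} and the related averages in \cite{marzetta}. They do not give the distribution of the error, which involves eigenvectors as well as eigenvalues. For NLMS, Al-Naffouri, Moinuddin and Ali \cite{source} obtained the exact mean-square behavior from the CDFs of ratios of quadratic forms in isotropic vectors, and they named RLS as a candidate for a similar treatment.

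We work with the regressor model of \cite{source}, that is, independent circular complex Gaussian vectors of arbitrary covariance. Our main result is the entire distribution of the error for a time-invariant system in Gaussian noise. It is a linear combination of explicit laws, one for each \emph{pair} of samples, with coefficients that are two-index analogues of the partial fraction coefficients in \cite{source}. To our knowledge, no such form of the RMB law was known for unequal weights. For RLS it covers every forgetting factor, every time after the first $M$ samples, and the steady state. It also shows that no ``equivalent'' rectangular window reproduces the steady-state tail.

Our second result concerns tracking. For white input, the classical slow-variation theory assigns the same error to optimally tuned LMS and RLS filters \cite{eweda,sayed}, so it cannot say which is better. We evaluate the RLS tracking error exactly. For white input and at least three taps, the tie is broken in favor of RLS at every noise level and every speed of the random walk.

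Section~\ref{sec:perf} gives the model and states the results. Section~\ref{sec:method} reduces the distribution problem to a $2\times2$ matrix, and Section~\ref{sec:cdf} derives the CDF and its consequences. Section~\ref{sec:comp} compares RLS with NLMS. Section~\ref{sec:num} contains checks, and Section~\ref{sec:con} concludes. Two longer evaluations are placed in the appendices.

\section{Performance Analysis of the RLS Algorithm}\label{sec:perf}
\subsection{System Model}\label{sec:model}
For $i\geq0$ let
\[
d_i=\bu_i\bw_i^o+v_i,\qquad \bw_i^o=\bw_{i-1}^o+\bq_i ,
\]
with $\bw^o_{-1}$ deterministic. The $1\times M$ regressors $\bu_i$ are i.i.d.\ zero-mean circular complex Gaussian with $E[\bu_i^*\bu_i]=\bR>0$. The sequences $\{v_i\}$ and $\{\bq_i\}$ are i.i.d.\ with zero mean, and have variance $\sigma_v^2$ and covariance $\bQ$, respectively. The three sequences are independent of one another. These assumptions hold throughout.

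After $n=M+N$ samples, $N\geq1$, the estimate with window $\alpha_0,\dots,\alpha_{n-1}>0$ is
\begin{equation}\label{ls}
\bw_{n-1}=\arg\min_{\bw}\sum_{a=0}^{n-1}\alpha_a|d_{n-1-a}-\bu_{n-1-a}\bw|^2 ,
\end{equation}
and the estimation error is $e_n=d_n-\bu_n\bw_{n-1}$. RLS is the case $\alpha_a=\lambda^a$ with $0<\lambda<1$, and we write $\theta=\ln(1/\lambda)$. The whitened regressors and their Gram matrix are
\[
\bx_a=\bu_{n-1-a}\bR^{-1/2},\qquad \bPhi=\sum_a\alpha_a\bx_a^*\bx_a .
\]

For RLS we may realize all values of $n$ on one infinite sequence $\bx_0,\bx_1,\dots$ Then $\bPhi$ converges almost surely, and $N=\infty$ denotes this steady state. For $n\geq k$ we have $\bPhi\geq\lambda^k\sum_{a<k}\bx_a^*\bx_a$, and the inverse of this Wishart matrix has moments of all orders below $k-M+1$. Hence, for each $p$ and all large $n$, $\|\bPhi\|$ and $\|\bPhi^{-1}\|$ are dominated by one variable with finite $p$th moment. This justifies the steady-state limits and differentiations of expectations used below.

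The usual initialization adds $\lambda^n(\bw-\bw_{-1})^*\boldsymbol{\Pi}(\bw-\bw_{-1})$, with fixed $\boldsymbol\Pi>0$ and $\bw_{-1}$, to the cost in \eqref{ls}. This moves the estimate by at most a constant times $\lambda^n\|\bPhi^{-1}\|\,\|\bw_{n-1}-\bw_{-1}\|$, which tends to zero in mean square. It therefore has no effect on the steady-state results.

\subsection{Distribution of the Error}
In this subsection and in Sections~\ref{sec:method} and \ref{sec:cdf}, we assume $\bQ=\mathbf0$ and $v_i\sim\mathcal{CN}(0,\sigma_v^2)$ with $\sigma_v>0$. Define
\[
\bz=\sigma_v^{-1}\bR^{1/2}(\bw_{n-1}-\bw^o),\qquad Z=\|\bz\|^2 .
\]
Thus $\sigma_v^2Z$ is the excess mean-square error (EMSE) of the filter produced by a single run. For $\ell>0$ and $y\geq0$ put
\begin{equation}\label{K}
K_\ell(y)=\frac{y}{2\eta^2}\left[1+\frac{1+y}{s\eta}\artanh\frac{s}{\eta}\right],\qquad s=\sinh\frac\ell2,\quad \eta=\sqrt{1+s^2+y}.
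\end{equation}
For a pair $a<b$ put $\ell_{ab}=|\ln(\alpha_a/\alpha_b)|$ and
\begin{equation}\label{pab}
p_{ab}=\frac{(\alpha_a\alpha_b)^{N-1}\,(\mathsf e_{M-1}^2-\mathsf e_M\mathsf e_{M-2})}{\prod_{c\neq a,b}(\alpha_a-\alpha_c)(\alpha_b-\alpha_c)} .
\end{equation}
Here $\mathsf e_k$ is the $k$th elementary symmetric polynomial of the other $n-2$ weights, with $\mathsf e_0=1$ and $\mathsf e_k=0$ for $k<0$ or $k>n-2$.

\begin{theorem}\label{th:cdf}
Let $n>M$ and let the weights be distinct. Then, for $x\geq0$,
\begin{equation}\label{main}
\Pr\{Z\leq x\}=\frac{1}{(1+x)^M}\left[x^M+M\sum_{a<b}p_{ab}\int_0^x(x-y)^{M-1}\,dK_{\ell_{ab}}(y)\right].
\end{equation}
Each integral in \eqref{main} is an elementary function of $x$.
\end{theorem}

The law of $Z$ is continuous in the weights, so repeated weights are covered by taking a limit. For the exponential window the sum over pairs factorizes. Define
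\[
C_k(\nu)=\frac{(1-\lambda^{k-\nu})(1-\lambda^{k+1+\nu})}{(1-\lambda^k)(1-\lambda^{k+1})},\qquad
C(\nu)=\prod_{k=1}^{M-1}C_k(\nu)\prod_{k=1}^{N-1}C_k(\nu),
\]
and let $[k]=k^{-1}\sinh(k\theta/2)$, with $[0]=\theta/2$.

\begin{theorem}\label{th:rls}
For RLS with $1\leq N\leq\infty$, the following hold.

(a) For $x\geq0$,
\begin{equation}\label{rlscdf}
\Pr\{Z\leq x\}=\Big(\frac{x}{1+x}\Big)^{M}\left[1+\int_0^\infty\Omega(\tau)\,{}_2F_1\big(\tfrac12+\ii\tau,\tfrac12-\ii\tau;M+1;-x\big)\,d\tau\right],
\end{equation}
where
\[
\Omega(\tau)=\pi\big(\tau^2+\tfrac14\big)\frac{\tanh\pi\tau}{\cosh\pi\tau}\,\frac{\sin\theta\tau}{\sinh(\theta/2)}\,C\big(-\tfrac12+\ii\tau\big).
\]

(b) The first moment and, for $N\geq2$, the second moment are
\begin{align}
E[Z]&=\frac{M\theta}{2}\Big(\coth\frac{M\theta}{2}+\coth\frac{N\theta}{2}\Big)-1,\label{mean}\\
E[Z^2]&=\frac{M(M+1)}{2}\left(\frac{[3][0]^2[M+1]}{[1][2]^2[M-1]}\,\frac{1-\lambda^{N+1}}{\lambda-\lambda^{N}}-1\right)-(M+1)E[Z].\label{second}
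\end{align}

(c) For $N=\infty$,
\[
\lim_{x\to\infty}\frac{\ln\Pr\{Z>x\}}{(\ln x)^2}=-\frac1{2\theta}.
\]
\end{theorem}

By contrast, a rectangular window gives a tail of order $x^{-N-1}$, and a Gaussian model of the weight error gives an exponential tail.

Both theorems apply to beamforming. Consider $M+1$ sensors and $n$ independent, signal-free, circular Gaussian snapshots with covariance $\mathbf C>0$. Let $\hat{\mathbf C}$ be their weighted sample covariance and $\mathbf s$ the steering vector. The loss in signal-to-interference-plus-noise ratio of the beamformer $\hat{\mathbf C}^{-1}\mathbf s$ is
\begin{equation}\label{loss}
\rho=\frac{(\mathbf s^*\hat{\mathbf C}^{-1}\mathbf s)^2}{(\mathbf s^*\hat{\mathbf C}^{-1}\mathbf C\hat{\mathbf C}^{-1}\mathbf s)(\mathbf s^*\mathbf C^{-1}\mathbf s)} .
\end{equation}
We show in Section~\ref{sec:method} that $\rho$ has the law of $1/(1+Z)$. For equal weights this is the RMB law $\mathrm{Beta}(N+1,M)$.

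\subsection{Tracking Performance}
We now allow any $\bQ$ and any $\sigma_v\geq0$, and neither $v_i$ nor $\bq_i$ need be Gaussian. Let
\[
H(x)=\frac{x}{e^x-1},\qquad\beta(x)=-H'(x),\qquad\kappa_M=\frac{\theta}{1-\lambda^M}.
\]

\begin{theorem}\label{th:track}
The steady-state EMSE $\zeta_{\rm RLS}=\lim_nE|e_n|^2-\sigma_v^2$ of RLS is
\begin{equation}\label{track}
\zeta_{\rm RLS}=\sigma_v^2(M\kappa_M-1)+\Tr(\bR\bQ)\Big(1+\frac LM\Big),
\end{equation}
where
\begin{equation}\label{L}
L=\kappa_M\sum_{k=1}^{M-1}\frac{k(M-k)}{1-\lambda^k}+\sum_{j\geq M}\left[\frac{j\lambda^j}{1-\lambda^j}-(j-M)\beta(j\theta)\right].
\end{equation}
\end{theorem}

We compare RLS with the data-normalized filters \cite{douglas,datanorm}
\begin{equation}\label{dn}
\bw_i=\bw_{i-1}+\mu_i(\|\bu_i\|^2)\,\bu_i^*e_i ,
\end{equation}
started from a deterministic $\bw_{-1}$. The gains $\mu_i$ are arbitrary deterministic measurable real functions. This class contains LMS, NLMS and $\epsilon$-NLMS with any predetermined step-sizes.

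\begin{theorem}\label{th:comp}
Let $M\geq3$, let $\bR$ be a multiple of the identity, and let $\bQ\neq\mathbf0$. There is a $\lambda\in(0,1)$ such that every filter of the form \eqref{dn} satisfies
\[
\liminf_{i\to\infty}E|e_i|^2-\sigma_v^2>\zeta_{\rm RLS}.
\]
\end{theorem}

Table~\ref{tab} collects the results and their conditions.

\begin{table}[h]
\caption{Results for independent circular complex Gaussian regressors.}\label{tab}
\centering
\begin{tabular}{|l|l|l|}
\hline Performance measure & Result & Further conditions\\
\hline CDF, general window & \eqref{main} & $\bQ=\mathbf0$, Gaussian noise, distinct weights\\
\hline CDF of RLS, transient and steady state & \eqref{rlscdf} & $\bQ=\mathbf0$, Gaussian noise\\
\hline Moments of the single-run EMSE & \eqref{mean}, \eqref{second} & $\bQ=\mathbf0$, Gaussian noise; $N\geq2$ in \eqref{second}\\
\hline Tracking EMSE of RLS & \eqref{track} & steady state\\
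\hline RLS tracks better than \eqref{dn} & Theorem~\ref{th:comp} & white input, $M\geq3$, $\bQ\neq\mathbf0$\\
\hline
\end{tabular}
\end{table}

\section{Our Methodology}\label{sec:method}
The vector $\bz$ is isotropic, so its law is determined by that of one coordinate. One coordinate depends only on a $2\times2$ matrix, whose eigenvalue ratio has a transform that we can compute.

Let $\bX$ be the $n\times(M+1)$ matrix with rows $[\bx_a,\ v_{n-1-a}/\sigma_v]$. Its entries are i.i.d.\ $\mathcal{CN}(0,1)$. With $\bD=\operatorname{diag}(\alpha_a)$, the normal equations give
\[
\bPsi\triangleq\bX^*\bD\bX=\begin{bmatrix}\bPhi&\bPhi\bz\\ \bz^*\bPhi&\ast\end{bmatrix}.
\]
The law of $\bPsi$ is invariant under unitary conjugation, which proves the isotropy of $\bz$. After whitening, \eqref{loss} equals $(\mathbf f^*\bPsi^{-1}\mathbf f)^2/\|\bPsi^{-1}\mathbf f\|^2$ for a unit vector $\mathbf f$, which we may take to be the last basis vector. Then $\bPsi^{-1}\mathbf f$ is proportional to $[-\bz^T,1]^T$, and so $\rho=1/(1+Z)$.

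Let $\bS$ be the $2\times2$ Schur complement of the leading $(M-1)\times(M-1)$ block of $\bPsi$. Its law is also unitarily invariant, and block elimination gives $z_M=S_{12}/S_{11}$. Write its eigenvalues as $e^{\pm r}\sqrt{\det\bS}$. Almost surely $z_M\neq0$, so we may take $r>0$. Define
\[
t=\frac{S_{11}}{\sqrt{\det\bS}},\qquad A=\frac{|S_{12}|^2}{\det\bS},\qquad\Xi(\nu)=E[t^{2\nu}].
\]

\begin{lemma}\label{lem:two}
For $x\geq0$,
\begin{equation}\label{AZ}
(1+x)\Pr\{|z_M|^2>x\mid r\}=\Pr\{A>x\mid r\}=\sqrt{\big(1-x/\sinh^2r\big)_+}\,.
\end{equation}
Moreover, whenever $t^{2\nu}$ is integrable,
\begin{equation}\label{Xir}
\Xi(\nu)=E\left[\frac{\sinh((2\nu+1)r)}{(2\nu+1)\sinh r}\right].
\end{equation}
\end{lemma}
\begin{proof}
The squared modulus of a coordinate of an isotropic unit vector in $\mathbb C^2$ is uniform on $[0,1]$. Given $r$, the variable $t$ is therefore uniform on $[e^{-r},e^r]$, which gives \eqref{Xir}. The trace and determinant of $\bS$ give
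\[
A=2t\cosh r-t^2-1=\sinh^2r-(t-\cosh r)^2,
\]
and the second equality in \eqref{AZ} follows. Since $|z_M|^2=A/t^2$, the event $|z_M|^2>x$ is $(1+x)t^2-2t\cosh r+1<0$. This is a subinterval of $[e^{-r},e^r]$ of length $2\sqrt{(\sinh^2r-x)_+}/(1+x)$.
\end{proof}

Put $B_k(\nu)=(k-\nu)(k+1+\nu)/(k(k+1))$. The next lemma is proved in Appendix~A.

\begin{lemma}\label{lem:xi}
For distinct weights and $-N-1<\operatorname{Re}\nu<N$,
\begin{equation}\label{Xi}
\Xi(\nu)=\frac{\Gamma(2+\nu)\Gamma(1-\nu)}{(2\nu+1)\prod_{k=1}^{M-1}B_k(\nu)}\,\Delta(\nu),\qquad
\Delta(\nu)=\sum_{a<b}p_{ab}\frac{\sinh((\nu+\frac12)\ell_{ab})}{\sinh(\ell_{ab}/2)},
\end{equation}
where the singularities are removable. For RLS,
\begin{equation}\label{Dq}
\Delta(\nu)=\frac{\sinh((\nu+\frac12)\theta)}{\sinh(\theta/2)}\,C(\nu).
\end{equation}
With $\Delta$ given by \eqref{Dq}, the formula for $\Xi$ also holds for $N=\infty$.
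\end{lemma}

\section{Evaluation of the CDF and Moments}\label{sec:cdf}
We invert $\Xi$ along the line $\nu=-\frac12+\ii\tau$, and write $\hat\Xi(\tau)$ for its value there. On this line $\Delta$ is bounded, $B_k\geq1$, and
\[
\Gamma(2+\nu)\Gamma(1-\nu)=\frac{\pi(\tau^2+\frac14)}{\cosh\pi\tau}.
\]
Hence $\hat\Xi$ decays exponentially.

For $j\geq0$ let $f_j(x)={}_2F_1(j+\frac12+\ii\tau,j+\frac12-\ii\tau;j+1;-x)$. Then $f_0(x)$ is the Legendre function $P_{-1/2+\ii\tau}(1+2x)$. It satisfies $|f_0|\leq1$ for $x\geq0$, and Mehler's formula \cite[Sec.~7.4]{lebedev} reads
\begin{equation}\label{mehler}
\int_{u>0,\ \sinh^2(u/2)>y}\frac{\sin\tau u}{\sqrt{\sinh^2(u/2)-y}}\,du=\pi\tanh(\pi\tau)f_0(y).
\end{equation}
For $j\geq1$ we also have
\begin{gather}
-f_j'/j=B_j(\nu)f_{j+1},\label{fder}\\
x^j(1+x)^jf_j(x)=x^j\,{}_2F_1\big(\tfrac12+\ii\tau,\tfrac12-\ii\tau;j+1;-x\big)=j\int_0^x(x-y)^{j-1}f_0(y)\,dy .\label{fint}
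\end{gather}
The first equality in \eqref{fint} is Euler's transformation. The other two identities hold term by term for $|x|<1$ and extend by analyticity. In particular $|f_j|\leq1$ for $x\geq0$, which permits the differentiations under the integral sign below.

\subsection{The pdf of $A$}
Let $\psi(u)=E[\mathbf 1\{2r>u\}/(2\sinh r)]$. This function is integrable on $(0,\infty)$, and \eqref{Xir} says that $\hat\Xi(\tau)=\int_0^\infty\psi(u)\cos\tau u\,du$. By Fourier inversion, $\psi$ is smooth and
\[
\frac{\Pr\{2r\in du\}}{2\sinh(u/2)}=-\psi'(u)\,du=\left(\frac2\pi\int_0^\infty\tau\hat\Xi(\tau)\sin\tau u\,d\tau\right)du .
\]
By \eqref{AZ}, the conditional pdf of $A$ at $y<\sinh^2r$ is $1/(2\sinh r\sqrt{\sinh^2r-y})$. Averaging over $r$, and using Fubini's theorem and \eqref{mehler}, we obtain
\begin{equation}\label{pA}
p_A(y)=\int_0^\infty2\tau\tanh(\pi\tau)\,\hat\Xi(\tau)f_0(y)\,d\tau,\qquad y>0 .
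\end{equation}
This is an instance of the classical Mehler--Fock inversion.

\subsection{The CDF of $Z$}
Let $Z_j=|z_1|^2+\dots+|z_j|^2$ and $\phi_j(x)=x^{-j}\Pr\{Z_j\leq x\}$. By isotropy and \eqref{AZ},
\begin{equation}\label{F1}
\Pr\{Z_1\leq x\}=\frac{x+\Pr\{A\leq x\}}{1+x}.
\end{equation}
Together with \eqref{pA} and \eqref{fint}, this gives
\[
\phi_1(x)=\frac1{1+x}+\int_0^\infty2\tau\tanh(\pi\tau)\,\hat\Xi(\tau)f_1(x)\,d\tau .
\]
Isotropy also implies that $Z_j/Z_{j+1}$ is $\mathrm{Beta}(j,1)$ and independent of $Z_{j+1}$. Hence $\phi_j(x)=E[\max(x,Z_{j+1})^{-j}]$, and taking the right derivative yields $\phi_{j+1}=-\phi_j'/j$.

Apply this relation $M-1$ times. By \eqref{fder}, it produces the factor $\prod_{k<M}B_k$, which cancels the same product in \eqref{Xi}. Therefore
\begin{equation}\label{FM}
\Pr\{Z\leq x\}=\Big(\frac x{1+x}\Big)^M+x^M\int_0^\infty\Omega(\tau)f_M(x)\,d\tau,
\end{equation}
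where
\[
\Omega(\tau)=\pi\big(\tau^2+\tfrac14\big)\frac{\tanh\pi\tau}{\cosh\pi\tau}\,\frac{\Delta(-\frac12+\ii\tau)}{\ii}.
\]
Substituting \eqref{Dq} and the first equality of \eqref{fint} proves Theorem~\ref{th:rls}(a).

\subsection{Reduction to Pairs of Samples}
Let $\Omega_\ell$ and $A_\ell$ denote $\Omega$ and $A$ for the problem with one tap and two samples of weights $e^{\pm\ell/2}$. By \eqref{Xi}, $\Omega=\sum_{a<b}p_{ab}\Omega_{\ell_{ab}}$. By \eqref{pA}, the pdf of $A_\ell$ is $\int_0^\infty\Omega_\ell f_0\,d\tau$. Inserting the last expression of \eqref{fint} into \eqref{FM} now gives \eqref{main}, provided that $K_\ell$ is the CDF of $A_\ell$.

To verify this, let $c=\cosh(\ell/2)$, let $s,\eta$ be as in \eqref{K}, and let $\mathbf g\in\mathbb C^2$ hold the two regressors. Then $\|\mathbf g\|^2$ is $\mathrm{Gamma}(2)$, and $\xi=\mathbf g^*\bD\mathbf g/\|\mathbf g\|^2$ is independent of it and uniform on $[c-s,c+s]$. Since $\bD^2=2c\bD-\mathbf I$, the scalar $z$ is, given $\mathbf g$, complex Gaussian with variance $(2c\xi-1)/(\xi^2\|\mathbf g\|^2)$. With the substitution $1/\xi=c+w$,
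\begin{align*}
\Pr\{|z|^2>y\}&=E\Big[\Big(1+\frac{y\xi^2}{2c\xi-1}\Big)^{-2}\Big]=\frac1{2s}\int_{-s}^s\frac{(c-w)^2}{(\eta^2-w^2)^2}\,dw\\
&=\frac{c^2+\eta^2}{2\eta^2(1+y)}-\frac{y}{2s\eta^3}\artanh\frac s\eta .
\end{align*}
By \eqref{F1}, $\Pr\{A_\ell\leq y\}=1-(1+y)\Pr\{|z|^2>y\}=K_\ell(y)$, as required.

For $M\geq2$, the integral in \eqref{main} equals $(M-1)\int_0^x(x-y)^{M-2}K_\ell(y)\,dy$. In the variable $\eta$, its integrand is a rational function plus an even Laurent polynomial times $\artanh(s/\eta)$. One integration by parts leaves a rational integrand, so the integral is elementary. This proves Theorem~\ref{th:cdf}.

\subsection{Moments and Tail of $Z$}
We have $1+A=S_{11}S_{22}/\det\bS$, and $S_{22}/\sqrt{\det\bS}$ has the law of $t$. Thus \eqref{AZ} gives
\[
E|z_M|^2=\int_0^\infty\frac{\Pr\{A>x\}}{1+x}\,dx=E\ln(1+A)=E\ln t^2=\Xi'(0).
\]
At $\nu=0$, the logarithmic derivative of $C_k$ is $\frac\theta2\big(\coth\frac{(k+1)\theta}2-\coth\frac{k\theta}2\big)$, and that of $1/B_k$ is $\frac1k-\frac1{k+1}$. The remaining factors of $\Xi$ contribute $\theta\coth\frac\theta2-1$. The sums telescope, and $E[Z]=ME|z_M|^2$ gives \eqref{mean}.

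Next, \eqref{AZ} and \eqref{Xir} give
\[
E|z_M|^2+\tfrac12E|z_M|^4=E[A]=\tfrac23E[\sinh^2r]=\tfrac12(\Xi(1)-1).
\]
For $N\geq2$, letting $\nu\to1$ in \eqref{Xi} and \eqref{Dq}, the products telescope to
\[
\Xi(1)=\frac{[3]}{[1]}\cdot\frac{[0][M+1]}{[2][M-1]}\cdot\frac{[0]}{[2]}\,\frac{1-\lambda^{N+1}}{\lambda-\lambda^N}.
\]
By isotropy $E[Z^2]=\frac12M(M+1)E|z_M|^4$, and \eqref{second} follows.

Finally let $N=\infty$ and $\nu=k+\frac12$, with the integer $k\to\infty$. Up to factors bounded above and below, $\prod_{j\geq1}|C_j(\nu)|$ equals $\prod_{j\leq k}\lambda^{j-\nu}=e^{\theta k^2/2}$. We have $|\Gamma(2+\nu)\Gamma(1-\nu)|=\pi\nu(\nu+1)$, and each remaining factor of $\Xi$ has modulus $e^{O(k)}$. Hence $\ln\Xi(\nu)=\theta\nu^2/2+O(\nu)$.

By \eqref{Xir}, $\Xi(\nu)\leq E[e^{2\nu r}]\leq(2\nu+1)\Xi(\nu)$. Since $r>0$, monotonicity in $\nu$ gives
\[
k^{-2}\ln E[e^{2kur}]\to\theta u_+^2/2\qquad\text{for every real }u .
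\]
The limit is finite and differentiable. By the G\"artner--Ellis theorem \cite[Thm.~2.3.6]{dz}, $2r/k$ therefore obeys a large deviation principle with speed $k^2$ and rate $y^2/(2\theta)$ for $y\geq0$. Thus $\ln\Pr\{2r>y\}\sim-y^2/(2\theta)$. By \eqref{AZ} and a union bound over the coordinates,
\[
\frac{\Pr\{\sinh^2r>2x\}}{\sqrt2\,(1+x)}\leq\Pr\{Z>x\}\leq M\Pr\{\sinh^2r>x/M\}.
\]
Since $\ln\sinh^2r=2r+O(1)$ for large $r$, part (c) follows. Theorem~\ref{th:rls} is proved.

\section{Comparison with the NLMS Algorithm}\label{sec:comp}
Theorem~\ref{th:track} is proved in Appendix~B. Here we deduce Theorem~\ref{th:comp}. By scaling, we may take $\bR=\mathbf I$.

\subsection{A Lower Bound for Data-Normalized Filters}
Let $\zeta_i=E\|\bw_i^o-\bw_{i-1}\|^2=E|e_i|^2-\sigma_v^2$ and $Y=\|\bu_i\|^2\sim\mathrm{Gamma}(M)$. The direction of $\bu_i$ is isotropic and independent of $Y$. With $\mu=\mu_i(Y)$, the update \eqref{dn} therefore gives
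\[
\zeta_{i+1}=E\Big[\Big(1-\frac{2\mu Y-\mu^2Y^2}{M}\Big)\zeta_i+\sigma_v^2\mu^2Y\Big]+\Tr\bQ .
\]
Minimizing over $\mu$ for each $Y$, in the spirit of \cite{douglas}, we get
\[
\zeta_{i+1}\geq\zeta_i-\frac{\zeta_i\varphi(\zeta_i)}M+\Tr\bQ,\qquad\varphi(\zeta)=E\Big[\frac{\zeta Y}{\zeta Y+M\sigma_v^2}\Big].
\]
The right side is continuous in $\zeta_i$, and it is nondecreasing because it is an infimum of nondecreasing functions. Its iterates from $0$ increase to its unique fixed point $\zeta_*>0$, which satisfies $\zeta_*\varphi(\zeta_*)=M\Tr\bQ$. Hence $\liminf\zeta_i\geq\zeta_*$.

Put $y=\sigma_v^2/\zeta_*$, $\varphi=\varphi(\zeta_*)$ and $P=My+M+2$. The second and third central moments of $Y$ are $M$ and $2M$, so the Cauchy--Schwarz inequality gives
\[
E\Big[\frac1{Y+My}\Big]\geq\frac{(E[P+M-Y])^2}{E[(P+M-Y)^2(Y+My)]}=\frac{P}{P^2-2P-M}.
\]
Since $\varphi=1-My\,E[1/(Y+My)]$, it follows that
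\[
\frac1\varphi\geq1+y+\frac{y}{My+M+1}\geq1+y+\frac{y}{(M+1)(1+y)} .
\]
With $m=1/(1+2y)\in(0,1]$, this becomes
\begin{equation}\label{lower}
\frac{1-ym}{\varphi}\geq\frac{(1+m)^2}{4m}+\frac{1-m}{2(M+1)} .
\end{equation}

\subsection{An Upper Bound for RLS}
Choose $\gamma=M\theta\in(0,2)$ so that $M\kappa_M=\gamma/(1-e^{-\gamma})=1+m$. By \eqref{track},
\[
\zeta_{\rm RLS}/\zeta_*=ym+\varphi\Lambda,\qquad\Lambda=(M+L)/M^2 .
\]
It suffices to show that $\Lambda$ is smaller than the right side of \eqref{lower}.

The function $\beta(x)$ is the probability that the difference of two independent standard logistic variables exceeds $x$. That difference has a symmetric log-concave density, so $\beta$ is convex and at most $\frac12$ on $[0,\infty)$. Also $H(x)=\int_x^\infty\beta$. By the trapezoidal and then the midpoint inequality, the second sum in \eqref{L} is
\[
\sum_{k\geq M}\Big[\frac{H(k\theta)}\theta-\sum_{j>k}\beta(j\theta)\Big]\leq\frac12\sum_{k\geq M}\beta(k\theta)\leq\frac{H(\gamma-\theta/2)}{2\theta}\leq\frac{M(1+m-\gamma)}{2\gamma}+\frac18 .
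\]
We used $H(\gamma)=1+m-\gamma$ in the last step. The inequality $1/(1-e^{-x})\leq\frac1x+\frac12+\frac x{12}$ bounds the first term of \eqref{L} by
\[
(1+m)\Big[\frac{M(M-1)}{2\gamma}+(M^2-1)\Big(\frac1{12}+\frac\gamma{144}\Big)\Big].
\]
Adding the two bounds,
\[
\Lambda\leq(1+m)\Big(\frac1{2\gamma}+\frac1{12}+\frac\gamma{144}\Big)+\frac1{2M}+\frac{1-2m}{24M^2}.
\]
The same elementary inequality gives $m\leq\gamma/2+\gamma^2/12$, and so
\[
\frac{1+m}{4m}\geq\frac1{2\gamma}+\frac16+\frac{\gamma}{72+12\gamma}>\frac1{2\gamma}+\frac16+\frac\gamma{144}.
\]
Therefore $\Lambda$ minus the right side of \eqref{lower} is less than
\[
-\frac{1+m}{12}+\frac1{2M}+\frac{1-2m}{24M^2}-\frac{1-m}{2(M+1)} .
\]
This expression is affine in $m$. It equals $-\frac1{12}+\frac1{2M(M+1)}+\frac1{24M^2}$ at $m=0$, and $-\frac16+\frac1{2M}-\frac1{24M^2}$ at $m=1$. Both values are negative for $M\geq3$, which proves Theorem~\ref{th:comp}.

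\section{Special Cases and Numerical Results}\label{sec:num}
The following checks are direct evaluations of the formulas, not simulations, and no proof depends on them.

Take $M=2$, $n=3$ and $\lambda\to1$. Then $C(\nu)\to1-\nu(\nu+1)/2$, where $\nu(\nu+1)$ is the eigenvalue of $\frac{d}{dy}y(1+y)\frac d{dy}$ on $f_0$, and $K_\theta(y)\to y/(1+y)$. Consequently $\sum p_{ab}K_{\ell_{ab}}(y)\to1-(1+y)^{-2}$. Formula \eqref{main} becomes $x^2(3+x)/(1+x)^3$, which is the RMB law. For general $M$ and finite $N$, \eqref{mean} and \eqref{second} tend to the RMB values $M/N$ and $M(M+1)/(N(N-1))$.

As $\lambda\to1$, the leading terms of \eqref{track} are the classical $\sigma_v^2M\theta/2$ and $\Tr(\bR\bQ)/(2\theta)$.

For $\bR=\mathbf I$ and $\sigma_v=0$, the best filter of the form \eqref{dn} is NLMS with unit step-size, whose EMSE is $M\Tr\bQ$. For $M=3$ and $\theta=0.7$, \eqref{track} gives about $2.84\Tr\bQ$. For $M=2$, the smallest value that we found is about $2.005\Tr\bQ$, near $\theta=1.1$. This indicates that the condition $M\geq3$ cannot be dropped, although we have not proved it.

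\section{Conclusion}\label{sec:con}
For independent circular complex Gaussian data and a time-invariant system, the distribution of the weighted least-squares error reduces to that of two-sample problems. This yields a closed-form CDF for every window with distinct weights, and a single-integral formula for RLS that holds up to the steady state. An exact tracking analysis shows that, for white input and $M\geq3$, tuned RLS follows a random walk better than every data-normalized filter \eqref{dn}. Real-valued data, tapped delay lines and the distribution of the error under drift are not covered by these arguments.

\section*{Appendix A: Evaluating the Transform $\Xi$}
Let $\operatorname{piv}_k$ denote the ratio of the $k$th to the $(k-1)$th leading principal minor of a matrix. We use the Gelfand--Naimark integral \cite{gn}; see \cite{kk} for its use in random matrix theory. If $\bU$ is an $n\times n$ Haar unitary matrix and the $\alpha_a$ are positive and distinct, then for complex $s_k$ and $l_k=n-k+s_k$,
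\begin{equation}\label{GN}
E\prod_{k=1}^n\operatorname{piv}_k(\bU^*\bD\bU)^{s_k}=\frac{\det[\alpha_a^{l_k}]}{\det[\alpha_a^{n-k}]}\prod_{j<k}\frac{k-j}{l_j-l_k}.
\end{equation}
The right side is defined by continuity when two of the $l_k$ coincide.

In the QR factorization of $\bX$, the orthonormal factor consists of the first $M+1$ columns of a Haar matrix $\bU$. The squared diagonal entries $T_k$ of the triangular factor are $\mathrm{Gamma}(n-k+1)$, independent of each other and of $\bU$. Moreover,
\[
\operatorname{piv}_k(\bPsi)=T_k\operatorname{piv}_k(\bU^*\bD\bU),\qquad t^2=\operatorname{piv}_M(\bPsi)/\operatorname{piv}_{M+1}(\bPsi).
\]
Take $s_M=\nu$, $s_{M+1}=-\nu$ and all other $s_k=0$. For $-N-1<\operatorname{Re}\nu<N$, the gamma variables contribute
\[
\frac{\Gamma(N+1+\nu)\Gamma(N-\nu)}{N!\,(N-1)!}=\Gamma(2+\nu)\Gamma(1-\nu)\prod_{k=1}^{N-1}B_k(\nu).
\]
Only the exponents $l_M=N+\nu$ and $l_{M+1}=N-1-\nu$ depend on $\nu$, and their gap is $1+2\nu$. For each index $M-k$ with $1\leq k<M$, and each index $M+1+k$ with $1\leq k<N$, the gaps $k$ and $k+1$ to these two exponents become $k-\nu$ and $k+1+\nu$. The last product in \eqref{GN} is therefore
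\[
\Big[(1+2\nu)\prod_{k=1}^{M-1}B_k\prod_{k=1}^{N-1}B_k\Big]^{-1}.
\]
This proves the formula for $\Xi$, with $\Delta$ equal to the ratio of determinants in \eqref{GN}.

Expand the numerator of that ratio along the two columns that depend on $\nu$. Their minor on rows $a,b$ is
\[
(\alpha_a\alpha_b)^{N-1}(\alpha_a-\alpha_b)\,\frac{\sinh((\nu+\frac12)\ell_{ab})}{\sinh(\ell_{ab}/2)} .
\]
The complementary minor has exponents $n-1,\dots,N+1,N-2,\dots,0$. It is the Vandermonde determinant of the other weights times the Schur polynomial of shape $(2^{M-1})$. By the dual Jacobi--Trudi identity, this polynomial is $\mathsf e_{M-1}^2-\mathsf e_M\mathsf e_{M-2}$. Moving the two columns to the front is an even permutation. Moving rows $a,b$ to the front in both determinants and dividing, we obtain the coefficient \eqref{pab}.

For $\alpha_a=\lambda^a$, the numerator is a Vandermonde determinant in the numbers $\lambda^{l_k}$. As $\sum_kl_k$ does not depend on $\nu$,
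\[
\Delta(\nu)=\prod_{j<k}\frac{\sinh(\theta(l_j-l_k)/2)}{\sinh(\theta(k-j)/2)} ,
\]
and the list of gaps above gives \eqref{Dq}. Finally, $t^{\pm2}\leq\|\bPsi\|\,\|\bPsi^{-1}\|$. The domination in Section~\ref{sec:model}, applied with $M+1$ in place of $M$, allows $n\to\infty$. Lemma~\ref{lem:xi} is proved.

\section*{Appendix B: Evaluating the Tracking EMSE}
\subsection*{1) Reduction to Moments}
Let $\bY_a=\alpha_a\bPhi^{-1}\bx_a^*\bx_a$, so that $\sum_a\bY_a=\mathbf I$. From \eqref{ls},
\[
\bR^{1/2}(\bw_n^o-\bw_{n-1})=\sum_{j=0}^{n-1}\Big(\sum_{a\geq j}\bY_a\Big)\bR^{1/2}\bq_{n-j}-\bPhi^{-1}\sum_a\alpha_a\bx_a^*v_{n-1-a}.
\]
The mean square of the left side is $E|e_n|^2-\sigma_v^2$, and the terms on the right are uncorrelated. The mean square of the last term depends on the noise only through its variance. By \eqref{mean}, it tends to $\sigma_v^2(M\kappa_M-1)$.

For $\bY=\sum_{a\geq j}\bY_a$, unitary invariance makes $E[\bY^*\bY]$ a multiple of $\mathbf I$. Also $E\|\bY_a\|_F^2=O(\lambda^{2a})$, uniformly in large $n$. Hence \eqref{track} holds with $L=\sum_{j\geq1}E\|\sum_{a\geq j}\bY_a\|_F^2$, evaluated for the infinite window, which we use from now on. Writing one factor as $\mathbf I-\sum_{a<j}\bY_a$ gives
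\begin{equation}\label{L1}
L=\sum_aa\,h_a-\sum_{a<b}(b-a)W_{ab},\qquad h_a=E\Tr\bY_a,\quad W_{ab}=E\Tr(\bY_b^*\bY_a).
\end{equation}
Let $F=E\Tr\bPhi^{-1}$ and $g_a=-\alpha_a\,\partial F/\partial\alpha_a=\alpha_aE[\bx_a\bPhi^{-2}\bx_a^*]$. We claim that
\begin{equation}\label{W}
W_{ab}=\alpha_a\alpha_b\,\frac{g_a-g_b}{\alpha_a-\alpha_b}.
\end{equation}
Let $\bX_2$ have rows $\bx_a,\bx_b$. Replace their contribution to $\bPhi$ by $\bX_2^*\bH\bX_2$, and put $\bGam(\bH)=E[\bX_2\bX_2^*\Tr\bPhi^{-1}]$. Then $\bGam(\bU\bH\bU^*)=\bU\bGam(\bH)\bU^*$ for unitary $\bU$. At $\bH=\operatorname{diag}(\alpha_a,\alpha_b)$, the matrix $\bGam$ is therefore diagonal. Its entries are $MF-g_a$ and $MF-g_b$, as one sees by differentiating the density of $\sqrt{\alpha_a}\bx_a$ in $\alpha_a$.

Differentiating the equivariance gives
\[
-E\big[\bX_2\bX_2^*\Tr\big(\bPhi^{-2}\bX_2^*(\bB\bH-\bH\bB)\bX_2\big)\big]=\bB\bGam-\bGam\bB
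\]
for skew-Hermitian $\bB$, and by complex linearity for all $\bB$. Let $\bB$ have a single $1$ in position $(1,2)$. The $(1,2)$ entry reads $(\alpha_a-\alpha_b)E[\bx_a\bx_b^*\,\bx_b\bPhi^{-2}\bx_a^*]=g_a-g_b$, which is \eqref{W}.

\subsection*{2) Representation by Order Statistics}
Let $\xi_0,\xi_1,\dots$ be independent with $\Pr\{\xi_a\leq s\}=y_a(s)\triangleq s\alpha_a/(1+s\alpha_a)$. Let $\xi_{(k)}$ be the $k$th smallest, with $\xi_{(0)}=0$, and let $a_k$ be its index. The set $\{a_1,\dots,a_M\}$ is known as a Pareto sample \cite{rosen}. For $\cS(s)=\{a:\xi_a\leq s\}$ and a finite set $I$,
\[
\Pr\{\cS(s)=I\}=s^{|I|}\alpha_IP(s),\qquad\alpha_I=\prod_{a\in I}\alpha_a,\quad P(s)=\prod_a\frac1{1+s\alpha_a}.
\]
We show that, for positive summable weights,
\begin{equation}\label{rep}
h_a=\sum_{k\leq M}\Pr\{a_k=a\},\qquad F=E[\xi_{(M)}].
\end{equation}
Let $G\geq0$ be a function of the $\bx_a$ that is invariant under a common unitary rotation. Write $1/\det\bPhi$ as a Gaussian integral over $\mathbb C^M$ and pass to polar coordinates. This gives
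\[
E\Big[\frac G{\det\bPhi}\Big]=\int_0^\infty\frac{s^{M-1}}{(M-1)!}E[Ge^{-s\Phi_{11}}]\,ds=\int_0^\infty\frac{s^{M-1}P(s)}{(M-1)!}E_s[G]\,ds ,
\]
where under $E_s$ the first entry of $\bx_a$ has variance $1-y_a(s)$.

For $|I|=M$ let $G_I=\alpha_I|\det[\bx_a]_{a\in I}|^2$. Then $E_s[G_I]=(M-1)!\,\alpha_I\sum_{b\in I}(1-y_b)$. The pdf of $\xi_b$ is $y_b(1-y_b)/s$, so
\[
E\Big[\frac{G_I}{\det\bPhi}\Big]=\sum_{b\in I}\int_0^\infty\Pr\{\cS(s)=I\}(1-y_b)\frac{ds}s=\Pr\big\{\{a_1,\dots,a_M\}=I\big\}.
\]
The Cauchy--Binet formula gives $\Tr\bY_a=\alpha_a\,\partial\ln\det\bPhi/\partial\alpha_a=\sum_{I\ni a}G_I/\det\bPhi$. This proves the first part of \eqref{rep}.

Next let $G$ be the sum of the principal minors of $\bPhi$ of order $M-1$. Treating separately the minor that omits the first coordinate, we get
\[
F=\int_0^\infty\sum_{|I|=M-1}\Pr\{\cS(s)=I\}\Big(1+\sum_{b\in I}(1-y_b)\Big)ds=E[\xi_{(M)}-\xi_{(M-1)}]+E[\xi_{(M-1)}],
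\]
which is the second part. The law of $\alpha_a\xi_a$ does not depend on $\alpha_a$, so it follows that $g_a=E[\xi_{(M)}\mathbf 1\{a_M=a\}]$.

Given $|\cS(s)|=M$, the set $\cS(s)$ has law proportional to $\alpha_I$, whatever the value of $s$. Let $\pi_a$ and $\pi_{ab}$ be the probabilities under this law that it contains $a$, or both $a$ and $b$. Let $\kappa$ be the total mass of the measure $\omega(ds)=\Pr\{|\cS(s)|=M\}\,ds/s$, and let $\bar y_a=\kappa^{-1}\int y_a\,d\omega$. Integrating over the value of $\xi_a$ and using $s\alpha_a(1-y_a)=y_a$, we obtain
\begin{equation}\label{three}
\alpha_ag_a=\kappa\pi_a\bar y_a,\quad\Pr\{a_M=a\}=\kappa\pi_a(1-\bar y_a),\quad\Pr\{a_{M+1}=a\}=\kappa(1-\pi_a)\bar y_a .
\end{equation}
Summing the first two identities over $a$ gives $M\kappa=1+\sum_a\alpha_ag_a=1+E[Z]$, so $\kappa=\kappa_M$ by \eqref{mean}. The last two give $\sum_a\bar y_a=\sum_a\pi_a=M$. Both $\pi_a$ and $\bar y_a$ are $O(\lambda^a)$, so the sums below converge absolutely.

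Now insert $\alpha_ag_a=\kappa\pi_a-\Pr\{a_M=a\}$ into \eqref{W} and \eqref{L1}. Exchanging $a$ and $b$ in a set shows that $\alpha_b(\pi_a-\pi_{ab})=\alpha_a(\pi_b-\pi_{ab})$. Moreover,
\[
\sum_{b\neq a}\frac{|b-a|\,\alpha_b}{\alpha_a-\alpha_b}=\sum_{j\geq1}\frac{j\lambda^j}{1-\lambda^j}-V_a,\qquad V_a\triangleq\sum_{j=1}^a\frac j{1-\lambda^j}.
\]
Therefore
\begin{equation}\label{L2}
L=\kappa\sum_{a<b}(b-a)\pi_{ab}+\sum_{k\leq M}E[a_k]+\sum_{j\geq1}\frac{j\lambda^j}{1-\lambda^j}-E[V_{a_M}].
\end{equation}
Under the law proportional to $\alpha_I$, the gap between the $k$th and $(k+1)$th largest elements of $I$ is geometric with mean $1/(1-\lambda^k)$. It separates $k(M-k)$ pairs. So the first term of \eqref{L2} is the first term of \eqref{L}.

\subsection*{3) Increments in $M$}
We determine $E[a_M]$ and $E[V_{a_M}]$ from their increments. Differentiating the integral that defines $\kappa$, and using \eqref{three} and $\kappa_M=\theta+H(M\theta)/M$, gives
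\begin{equation}\label{inc1}
E[a_{M+1}]-E[a_M]=\kappa\sum_aa(\bar y_a-\pi_a)=\frac{\partial\kappa_M}{\partial\theta}=1-\beta(M\theta).
\end{equation}

For $V$, put $c=1-\lambda^M$ and $\chi_a=\lambda^{M-a}-\lambda^M$, so that $\chi_0=0$. We need the recursions
\begin{equation}\label{rec}
\pi_a+\chi_a\pi_{a-1}=c,\qquad\bar y_a+\chi_{a+1}\bar y_{a+1}=c\qquad(a\geq0).
\end{equation}
For the first, let $\pi_a'$ be the inclusion probabilities for sets of size $M-1$. Shifting a set by one multiplies $\alpha_I$ by $\lambda^M$, so $\pi_0=c$. Conditioning on whether $0\in I$ gives $\pi_a=\lambda^M\pi_{a-1}+c\,\pi'_{a-1}$. Euler's formula $\sum_{|I|=M}\alpha_I=\lambda^{M(M-1)/2}/\prod_{k\leq M}(1-\lambda^k)$ gives $\pi_{a-1}=c\lambda^{a-M}(1-\pi'_{a-1})$. Eliminating $\pi'_{a-1}$ proves the recursion.

For the second, $P(\lambda s)=(1+s)P(s)$ implies $\int f(s)\,d\omega=\lambda^M\int f(\lambda s)(1+s)\,d\omega$. Taking $f=1-y_a$ proves it.

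Let $J_0=0$ and $J_a=\chi_a\pi_{a-1}\bar y_a$ for $a\geq1$. Multiply the recursions in \eqref{rec} by $\bar y_a$ and $\pi_a$, respectively, and subtract. This gives $c(\bar y_a-\pi_a)=J_a-J_{a+1}$. Summation by parts then yields
\begin{equation}\label{sbp}
c\sum_aV_a(\bar y_a-\pi_a)=\sum_{a\geq1}a\lambda^{M-a}\pi_{a-1}\bar y_a .
\end{equation}
Now apply $\lambda\,\partial/\partial\lambda$ to the first recursion, multiply by $\bar y_a$ and sum over $a$. The derivatives of $\pi_a$ are $O((a+1)\lambda^a)$, locally uniformly in $\lambda$. By the second recursion, their total contribution is $c\lambda\,\partial(\sum_a\pi_a)/\partial\lambda=0$. What remains is
\[
M\sum_aJ_a-\sum_{a\geq1}a\lambda^{M-a}\pi_{a-1}\bar y_a=-M^2\lambda^M .
\]
By \eqref{rec} and \eqref{three}, $\sum_aJ_a=cM-\sum_a\pi_a\bar y_a=1/\kappa-M\lambda^M$. So both sides of \eqref{sbp} equal $M/\kappa$, and \eqref{three} gives
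\begin{equation}\label{inc2}
E[V_{a_{M+1}}]-E[V_{a_M}]=\frac{M}{1-\lambda^M}=V_M-V_{M-1}.
\end{equation}

\subsection*{4) The Two Constants}
By \eqref{inc1} and \eqref{inc2}, there are constants $c_1,c_2$, depending only on $\lambda$, such that for all $k\geq1$
\[
E[a_k]=k-1+\sum_{j\geq k}\beta(j\theta)+c_1,\qquad E[V_{a_k}]=V_{k-1}+c_2 .
\]
Let $\delta_a=h_a-\mathbf 1\{a<M\}$, so that $\sum_a\delta_a=0$. Summing over $k\leq M$ and using \eqref{rep},
\begin{equation}\label{const}
\sum_a(a-M)\delta_a=\sum_{j\geq1}\min(j,M)\beta(j\theta)+Mc_1,\qquad\sum_a(V_a-V_M)\delta_a=Mc_2 .
\end{equation}
The variables $\ln\xi_a-a\theta$ are standard logistic, so $\Pr\{\xi_{a+j}<\xi_a\}=\beta(j\theta)$. If $a\geq M$ is among $a_1,\dots,a_M$, then $\xi_a<\xi_b$ for some $b<M$. If $a<M$ is not among them, then $\xi_b<\xi_a$ for some $b\geq M$. Hence $|\delta_a|\leq\sum_{j\geq|a-M|}\beta(j\theta)$, which decays exponentially in $|a-M|$, uniformly in $M$.

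Let $M\to\infty$ in \eqref{const}. The first sum stays bounded, so $c_1=0$. Since $V_a-V_M=M(a-M)+O(1+(a-M)^2)$, the second identity gives $c_2=\sum_{j\geq1}j\beta(j\theta)$.

Finally, $V_{M-1}=M(M-1)/2+\sum_{j=1}^{M-1}j\lambda^j/(1-\lambda^j)$. The last three terms of \eqref{L2} therefore add up to the second sum in \eqref{L}. Theorem~\ref{th:track} is proved.

\end{document}
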